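\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\A}{\mathcal{A}}

\title{Random-Order Interval Selection with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online weighted interval selection, intervals arrive one by one and the algorithm must hold a set of disjoint intervals of large total weight. With arbitrary weights, no constant competitive ratio is possible if acceptances can be revoked but the order is adversarial (Canetti and Irani \cite{CI}), or if the order is random but acceptances are final (Im and Wang \cite{IW}, G\"obel et al.\ \cite{GHKSV}). Borodin and Karavasilis \cite{BK} conjectured that a constant ratio remains impossible with both random order and revoking. We disprove this conjecture. A simple polynomial-time algorithm is $2e$-competitive when the number $n$ of intervals is known, and $9$-competitive when it is not. It uses randomness only to break ties between identical items.

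We then show that the two relaxations give constant ratios well beyond the line. Suppose that every induced bipartite subgraph of the conflict graph has average degree at most $d$. We give a randomized algorithm which, given $n$, $d$ and an exact offline solver, is $(8d+4)$-competitive for arbitrary weights and $(8d+20)$-competitive for monotone submodular objectives. For integer $d$, no algorithm is better than $d$-competitive. This yields constant ratios for chordal graphs, disks, pseudo-disks, and weighted throughput on unrelated machines. It also shows that the optimal ratio for weighted graphs of inductive independence $\rho$ is $\Theta(\rho)$, compared with the $O(\rho^2\log n)$ bound that G\"obel et al.\ obtained without revoking.
\end{abstract}

\section{Introduction}
An instance of weighted interval selection is a collection of $n$ intervals on the real line, each with a nonnegative weight. The goal is to find pairwise disjoint intervals of maximum total weight. Offline, this is solved by dynamic programming. Online, with adversarial arrivals and final decisions, no bounded competitive ratio is possible. There are two standard ways to relax the online model. With \textit{revoking}, an accepted interval may later be dropped, although a rejected or dropped interval is lost for good. With \textit{random order}, the adversary fixes the intervals and their weights, and they arrive in a uniformly random permutation.

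For arbitrary weights, neither relaxation gives a constant ratio on its own. Borodin and Karavasilis \cite{BK} studied the two together. They gave a bound of $2.5$ for unit weights and constant ratios for some restricted weighted instances. They asked whether any algorithm, deterministic or randomized, has a constant ratio for arbitrary weights, and conjectured that none does.

We show that such an algorithm exists. The reason is that the two relaxations handle different conflicts. Random order makes it unlikely that a good interval is obstructed at one of its two endpoints. Revoking deals with the intervals in its interior, which may be numerous but have small total weight. We then give a second algorithm that needs no geometry, and whose ratio depends only on how densely two feasible solutions can conflict with each other.

\medskip
\textbf{Related Work.} For adversarial arrivals with revoking, Woeginger \cite{Woe} ruled out a constant deterministic ratio for arbitrary weights, even when intervals arrive from left to right. Canetti and Irani \cite{CI} ruled out a constant randomized ratio. Constant ratios are known for unit weights \cite{EHR}, for weights proportional to length \cite{GGKMY}, for intervals of a single length \cite{FPZ}, and, with left-to-right arrivals, for benevolent weight functions \cite{Woe,FPZ}. Borodin, He and Mottu \cite{BHM} give a recent account that includes throughput maximization. Work on random order with revoking that follows \cite{BK} has treated the simulation of barely random algorithms \cite{BKZ} and unweighted chains \cite{LLP}.

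For random arrivals without revoking, Im and Wang \cite{IW} gave a logarithmic upper bound and a nearly logarithmic lower bound for an interval scheduling secretary problem. G\"obel et al.\ \cite{GHKSV} considered graphs of inductive independence $\rho$, which include interval graphs ($\rho=1$) and disk graphs ($\rho\le5$). For arbitrary weights and known $n$ they obtained the ratio $O(\rho^2\log n)$, and they proved a lower bound of $\Omega(\log n/(\log\log n)^2)$ on interval graphs. To our knowledge, no better upper bound for arbitrary weights was known even with revoking. Hoefer and Kodric \cite{HK} obtain a constant ratio when every neighbourhood has bounded independence number, a condition that general intervals and disks violate. Garg, Kar and Khan \cite{GKK} give high-probability guarantees for unweighted intervals and hyperrectangles. For submodular objectives, Chekuri and Quanrud \cite{CQ} analyze a preemptive greedy algorithm that processes the vertices in an inductive independence order.

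Our proofs build on several earlier ideas. Testing an arrival against the current optimum, and analyzing the sequence backwards, is the method of Kesselheim et al.\ \cite{KRTV}. The symmetry between sampled and unsampled items is used in \cite{KP,GHKSV}. Stabilizing an algorithm by running it on random subsamples is the idea behind bagging \cite{Bre}. In a similar spirit, Chawla and Dang \cite{CD} control contention in combinatorial auctions by computing each buyer's tentative bundle from a randomly chosen profile of samples.

\medskip
\textbf{Our Results.} For interval selection with arbitrary weights, random order and revoking, we give a polynomial-time algorithm that is $2e\approx5.44$-competitive when $n$ is known (Theorem \ref{thm:known}). With a different choice of parameters it is $9$-competitive without knowledge of $n$ (Theorem \ref{thm:unknown}), which is the setting of \cite{BK}. The algorithm is deterministic on instances with no two identical items, and otherwise breaks ties at random. This refutes the conjecture.

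For a general conflict graph, let $d$ bound the average degree of its induced bipartite subgraphs. We give a randomized algorithm that knows $n$ and $d$ and calls an offline $\alpha$-approximation algorithm as a black box. It is $\alpha(8d+4)$-competitive for arbitrary weights (Theorem \ref{thm:general}) and $\alpha(8d+20)$-competitive for monotone submodular objectives (Theorem \ref{thm:submodular}). If running time is unrestricted, then $\alpha=1$. An arrival may offer several alternatives, as in throughput scheduling, and only an initial sample has to arrive at random. For additive weights, the expected revoked weight can be limited to an $\varepsilon$ fraction of the expected final weight, at ratio $\alpha(8d/\varepsilon+4)$. A lower bound of $d$ (Theorem \ref{thm:lower}) shows that the linear dependence on $d$ is optimal. In particular, the optimal ratio for inductive independence $\rho$ and known $n$ lies between $\rho$ and $16\rho+4$.

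\medskip
\textit{Organization of the paper.} Section 2 fixes the model and notation. Section 3 analyzes the algorithm for intervals, with $n$ known in Section 3.1 and unknown in Section 3.2. Section 4 treats general conflict graphs, with applications in Section 4.1 and submodular objectives in Section 4.2. Section 5 lists open problems. Appendix \ref{app:unknown} removes the knowledge of $n$ from the general algorithm at the cost of a factor $8$, and Appendix \ref{app:lower} proves the lower bound.

\section{Preliminaries}
An item is a half-open interval $I=[\ell,r)$ with $\ell<r$ and a weight $w(I)\ge0$. Two intervals \textit{conflict} if they intersect, and a set with no conflicts is \textit{feasible}. The items arrive in a uniformly random order $I_1,\dots,I_n$, and we write $X_t=\{I_1,\dots,I_t\}$. The algorithm always holds a feasible set. It can accept an item only on arrival, and can revoke it later. Allowing revocation in the absence of a conflict adds no power, since an unwanted item can be kept until it is displaced.

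Let $OPT$ be the optimal value of the whole instance and $ALG$ the value of the set held at the end. An algorithm is \textit{$c$-competitive} if $\E[ALG]\ge OPT/c$ on every instance. The expectation is over the order and any random choices of the algorithm.

For a set $X$ of items, $OPT(X)$ denotes a maximum-weight feasible subset of $X$. We need it to depend only on $X$, and not on the order in which $X$ arrived. If no two items have the same endpoints and weight, we sort $X$ lexicographically and run the usual dynamic program. To handle identical items, we give every arrival an independent uniform \textit{label} in $[0,1]$ and use it as the last sorting key. The labels of the items are independent of the arrival order, and we condition on them throughout.

\begin{definition}[Candidates and blockers]
The interval $I_t$ is a \textit{candidate} if $I_t\in OPT(X_t)$. An interval $J$ \textit{blocks} an interval $I$ if they conflict and $J\not\subseteq I$ (Figure \ref{fig:block}).
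\end{definition}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.8]
\draw[line width=0.5mm] (0,0.8) -- (8,0.8);
\node at (4,1.2) {$I$};
\draw[line width=0.5mm,red] (-2,0) -- (1,0);
\draw[line width=0.5mm,red] (7.2,0) -- (10,0);
\draw[line width=0.5mm] (1.5,0) -- (2.5,0);
\draw[line width=0.5mm] (2.9,0) -- (4.6,0);
\draw[line width=0.5mm] (5,0) -- (5.5,0);
\draw[line width=0.5mm] (5.9,0) -- (6.8,0);
\node at (-0.5,-0.5) {blocks $I$};
\node at (8.6,-0.5) {blocks $I$};
\node at (4.1,-0.5) {contained in $I$};
\end{tikzpicture}
\caption{The conflicts between an interval and a feasible set.}\label{fig:block}
\end{figure}

The set $X_t$ contains each member of a fixed optimal solution with probability $t/n$. Given $X_t$, the item $I_t$ is uniform in $X_t$. Therefore
\begin{equation}\label{eq:candidate}
\E\big[w(I_t)\,\ind{I_t\text{ is a candidate}}\big]=\frac{\E[w(OPT(X_t))]}{t}\ge\frac{OPT}{n}.
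\end{equation}

\begin{lemma}\label{lem:local}
Let $I\in OPT(X)$, and let $Z\subseteq X\setminus\{I\}$ be feasible. At most two members of $Z$ block $I$, and the members of $Z$ contained in $I$ have total weight at most $w(I)$.
\end{lemma}
\begin{proof}
A blocker has an endpoint of $I$ in its interior, and each of the two endpoints lies in at most one member of $Z$. For the second claim, replace $I$ in $OPT(X)$ by the members of $Z$ that it contains. The result is a feasible subset of $X$, so its weight is at most $w(OPT(X))$.
\end{proof}

\section{Main Analysis for Arbitrary Weights}
Algorithm \ref{alg:interval} is specified by a nondecreasing sequence of integers $a_1,a_2,\dots$. An interval that arrived at step $s$ is \textit{protected} at step $t$ if $s>a_t$. A protected interval can be displaced only by an interval that contains it.

\begin{algorithm}[H]
\caption{Interval selection with arbitrary weights}\label{alg:interval}
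\begin{algorithmic}
\State When $I_t$ arrives:
\If{$I_t\in OPT(X_t)$ and no protected interval currently held blocks $I_t$}
    \State Accept $I_t$ and revoke every held interval that conflicts with it
\Else
    \State Reject $I_t$
\EndIf
\end{algorithmic}
\end{algorithm}

We do not bound the probability that a given interval survives, since that event depends on the future. Instead, each accepted interval pays for the intervals that it displaces. This payment depends only on the past, and Lemma \ref{lem:local} bounds it by comparing the new interval with each earlier optimum.

\begin{lemma}\label{lem:main}
Let $b=a_n<n$, and suppose that $a_t\ge2$ for $b<t\le n$. Then Algorithm \ref{alg:interval} satisfies
\[
\E[ALG]\ge\frac{OPT}{n}\sum_{t=b+1}^{n}P_tQ_t,
\qquad\text{where}\quad
P_t=\frac{a_t(a_t-1)}{(t-1)(t-2)},\quad
Q_t=1-\sum_{s=b+1}^{t-1}\frac1{s-2}.
\]
\end{lemma}
\begin{proof}
Call $I_s$ \textit{late} if $s>b$. Since $a_t\le b$ for all $t\le n$, a late interval is protected until the end of the input. Let $\Phi_t$ be the total weight of the late intervals held after step $t$, and let $\Delta_t=\Phi_t-\Phi_{t-1}$. Then $ALG\ge\Phi_n=\sum_{t>b}\Delta_t$.

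Fix $t>b$. Let $Y_t$ be the total weight of the late candidates that arrive before step $t$ and are contained in $I_t$. If $I_t$ is rejected, then $\Delta_t=0$. If it is accepted, the late intervals that it displaces are pairwise disjoint candidates contained in $I_t$. Their total weight is at most $Y_t$, and it is at most $w(I_t)$ by Lemma \ref{lem:local}. Thus
\begin{equation}\label{eq:delta}
\Delta_t\ge0\ \text{ always},\qquad \Delta_t\ge w(I_t)-Y_t\ \text{ if $I_t$ is accepted}.
\end{equation}

Condition on $X_t$ and $I_t$, and suppose that $I_t$ is a candidate. The order of $X_{t-1}$ is still uniform. For every $X\subseteq X_{t-1}$ with $|X|\ge3$, fix a set $W(X)\subseteq X$ of \textit{exactly} two items that includes every member of $OPT(X)$ blocking $I_t$. Such a set exists by Lemma \ref{lem:local}. Consider the event
\[
\mathcal{E}=\{\,I_s\notin W(X_s)\text{ for all }a_t<s<t\,\}.
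\]
On $\mathcal{E}$, no protected candidate blocks $I_t$. Only candidates are ever held, so $I_t$ is accepted.

Reveal $I_{t-1},I_{t-2},\dots$ in this order. When we reach step $s$, the set $X_s$ is known and $I_s$ is uniform in it. Exactly $s-2$ of the $s$ choices avoid $W(X_s)$, whatever has been revealed. Hence
\[
\Pr(\mathcal{E})=\prod_{s=a_t+1}^{t-1}\frac{s-2}{s}=P_t .
\]
For the same reason, all $s-2$ allowed choices at step $s$ give the same probability of completing $\mathcal{E}$. So, conditioned on $\mathcal{E}$ and on $I_{s+1},\dots,I_{t-1}$, the item $I_s$ is uniform in $X_s\setminus W(X_s)$. This applies to every $s$ with $b<s<t$, because $b\ge a_t$.

The item $I_s$ contributes to $Y_t$ only if it belongs to $OPT(X_s)$ and is contained in $I_t$. By Lemma \ref{lem:local}, with $X=X_t$ and $Z=OPT(X_s)$, all such items together weigh at most $w(I_t)$. It follows that
\[
\E[Y_t\mid\mathcal{E}]\le\sum_{s=b+1}^{t-1}\frac{w(I_t)}{s-2}=(1-Q_t)\,w(I_t).
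\]
Together with \eqref{eq:delta}, this gives
\[
\E[\Delta_t\mid X_t,I_t]\ge P_tQ_t\,w(I_t)\,\ind{I_t\text{ is a candidate}}.
\]
If $Q_t\ge0$, then \eqref{eq:candidate} gives $\E[\Delta_t]\ge P_tQ_t\,OPT/n$. If $Q_t<0$, the same bound holds because $\Delta_t\ge0$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Case of known $n$}
When $n$ is known we use a constant sequence $a_t=m$, with $m$ close to $n/\sqrt e$.

\begin{theorem}\label{thm:known}
If $n$ is known, Algorithm \ref{alg:interval} with a suitable constant sequence is $2e$-competitive for interval selection with arbitrary weights, random order and revoking.
\end{theorem}
\begin{proof}
If $n\le2$, take $a_t=n$. Nothing is protected, so $I_n$ is accepted whenever it is a candidate, and \eqref{eq:candidate} gives $\E[ALG]\ge OPT/2$.

Let $n\ge3$ and $r_s=2/(s-2)$. Take $a_t=m$, where $m$ is the largest integer in $[2,n-1]$ with $\sum_{s=m+1}^n r_s\ge1$. It exists because $r_3=2$. Put $h_t=\sum_{s=m+1}^{t}1/(s-2)$, so that $h_m=0$ and $Q_t=1-h_{t-1}$. Since
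\[
\frac{1-h_{t-1}}{(t-1)(t-2)}=\frac{h_t}{t-1}-\frac{h_{t-1}}{t-2},
\]
the sum in Lemma \ref{lem:main} telescopes:
\[
\E[ALG]\ge \frac{m(m-1)}{n(n-1)}\,h_n\cdot OPT
=\frac{\sum_{s=m+1}^n r_s}{\prod_{s=m+1}^n(1+r_s)}\cdot\frac{OPT}{2}.
\]
The first fraction on the right is at least $1/e$. This is Bruss's bound for the odds theorem \cite{Bru}, and we include the calculation. Write $r=r_{m+1}$ and $R=\sum_{s=m+2}^n r_s$. By the choice of $m$, we have $R<1\le r+R$. The function $(x+R)/(1+x)$ increases with $x\ge0$, so
\[
\frac{r+R}{1+r}\ge\frac{1}{2-R}\ge e^{R-1}.
\]
The remaining factors satisfy $\prod_{s=m+2}^n(1+r_s)\le e^R$, and the bound follows.
\end{proof}

\subsection{Case of unknown $n$}
When $n$ is unknown, we protect the most recent quarter of the input.

\begin{theorem}\label{thm:unknown}
Algorithm \ref{alg:interval} with $a_t=\lfloor3t/4\rfloor$ does not use $n$, and is $9$-competitive for interval selection with arbitrary weights, random order and revoking.
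\end{theorem}
\begin{proof}
For $n\le4$ we have $a_n=n-1$. Then $I_n$ is accepted whenever it is a candidate, and $\E[ALG]\ge OPT/4$. For $n=5$ the sum in Lemma \ref{lem:main} is $1+\frac12\cdot\frac12=\frac54$, and for $n=6$ it is $\frac12+\frac35\cdot\frac23=\frac9{10}$. Both exceed $n/9$.

Let $n\ge7$, so that every index $t>b$ is at least $6$. We have $P_6=3/5$, $P_7=2/3$ and $P_8=5/7$. For $t\ge9$, put $k=\lfloor(t-1)/4\rfloor$. Then $a_t=t-1-k$ and
\[
P_t=\Big(1-\frac{k}{t-1}\Big)\Big(1-\frac{k}{t-2}\Big)\ge\frac34\cdot\frac57=\frac{15}{28}.
\]
Thus $P_t\ge15/28$ for all $t>b$.

Next put $j=\lfloor(n-1)/4\rfloor=n-b-1$, and note that $b-1=n-2-j\ge3j-1\ge j$. For $0\le i\le j$ we have $Q_{b+1+i}\ge1-i/(b-1)\ge0$. Therefore
\[
\sum_{t=b+1}^nQ_t\ge(j+1)\Big(1-\frac{j}{2(b-1)}\Big)\ge\frac{5n}{24}.
\]
If $n\ge4j+2$, the last inequality follows from $b-1\ge3j$ and $j+1\ge n/4$. If $n=4j+1$, it reads $24(j+1)(5j-2)\ge5(4j+1)(6j-2)$, which simplifies to $82j\ge38$. Lemma \ref{lem:main} now gives $\E[ALG]\ge\frac{15}{28}\cdot\frac5{24}\,OPT=\frac{25}{224}\,OPT\ge OPT/9$.
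\end{proof}

Given $X_t$, the first $t$ items are in uniformly random order. So at every step $t$, this algorithm holds in expectation at least a ninth of $w(OPT(X_t))$.

\section{General Conflict Graphs}\label{sec:general}
Both parts of Lemma \ref{lem:local} fail in nearby problems. The boundary of a disk can meet any number of disjoint disks. If a job can run at several different times, the exchange argument may schedule it twice. In this section we replace the lemma by the following condition.

\begin{definition}[Bipartite density]
A graph has \textit{bipartite density at most $d$} if each of its induced bipartite subgraphs has average degree at most $d$. Equivalently, there are at most $\frac d2(|U|+|U'|)$ edges between any two disjoint independent sets $U$ and $U'$.
\end{definition}

There are now $n$ \textit{jobs}, and each job has its own finite set of \textit{options}. The options are the vertices of a conflict graph $G$ of bipartite density at most $d$, where $d>0$ is known. A set of options is feasible if it is independent in $G$ and contains at most one option of each job. The objective $f$ is a monotone submodular function on sets of options, with $f(\emptyset)=0$. The main case is an \textit{additive} objective, that is, a sum of nonnegative weights. With one option per job, this is maximum-weight independent set.

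When a job arrives, the algorithm learns its options and their conflicts with the options seen so far. It can evaluate $f$ on sets of revealed options. It may accept one option of the new job, and may revoke options that it holds. A rejected or revoked job is never scheduled again.

Let $\A$ be a deterministic offline $\alpha$-approximation algorithm. For a set $C$ of jobs, let $\A(C)$ be its output when the jobs of $C$ are listed in order of their random labels. As in Section 2, this depends only on $C$ once the labels are fixed.

\begin{definition}[Bids]
Let $v_1,\dots,v_k$ be the options of $\A(C)$ in label order. The \textit{bids} of $C$ are the pairs $b=(v_i,\pi)$ with \textit{price} $\pi(b)=\pi=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\})$. We write $M(C)$ for the set of these bids, and $b_j(C)$ for the one that belongs to job $j$. If there is none, in particular if $j\notin C$, then $b_j(C)$ is \textit{void}: it has price zero, has no conflicts, and adds nothing to a set.
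\end{definition}

For an additive objective, the price of a bid is the weight of its option. We extend $\pi$ additively to sets of bids, and evaluate $f$ on a set of bids through its options. Prices are nonnegative, and submodularity gives
\begin{equation}\label{eq:prices}
\pi(M(C))=f(\A(C)),\qquad f(Z)\ge\pi(Z)\quad\text{for all }Z\subseteq M(C).
\end{equation}
The same decomposition applies to an optimal solution. It shows that a random set containing each job with probability at least $\gamma$ has expected optimal value at least $\gamma\,OPT$.

Two bids of different jobs conflict if their options do. A bid \textit{outranks} another if it has a higher price, or the same price and a smaller job label. Algorithm \ref{alg:general} has a parameter $D\ge d$.

\begin{algorithm}[H]
\caption{Selection with independent subsamples}\label{alg:general}
\begin{algorithmic}
\State $q\gets1/(2D+1)$ and $p\gets1-q$
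\State Draw $m\sim\mathrm{Binomial}(n,p)$, reject the first $m$ jobs, and call this set $S$
\For{each later job $j$}
    \State Draw a fresh, uniformly random subset $C_j$ of $S\cup\{j\}$
    \If{$b_j(C_j)$ is not void and outranks every held bid that conflicts with it}
        \State Accept $b_j(C_j)$ and revoke the held bids that conflict with it
    \Else
        \State Reject $j$
    \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The purpose of the subsamples is the following. Jobs $i$ and $j$ compute their bids without seeing each other. But independent random subsets of $S\cup\{i,j\}$ would also omit $j$ and $i$, respectively, with probability $1/4$. At the cost of a factor $4$, we can therefore treat both jobs as members of the sample. All the conflicts then become conflicts between just two feasible solutions.

The set $S$ contains each job independently with probability $p$. Put $\lambda=q/p=1/(2D)$. For any fixed set $Z$ of jobs and any function $h$,
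\begin{equation}\label{eq:swap}
\E\big[\ind{Z\cap S=\emptyset}\,h(S\cup Z)\big]=\lambda^{|Z|}\,\E\big[\ind{Z\subseteq S}\,h(S)\big],
\end{equation}
since both sides equal $q^{|Z|}\E[h(S\cup Z)]$. Let $F=\E[f(\A(C))]$, where $C$ is a uniformly random subset of $S$. Each job lies in $C$ with probability $p/2$, so
\begin{equation}\label{eq:F}
\frac{\lambda F}{2}\ge\frac{\lambda p}{4}\cdot\frac{OPT}{\alpha}=\frac{OPT}{\alpha(8D+4)}.
\end{equation}

Let $B$ be the set of all non-void bids $b_j(C_j)$ with $j\notin S$, accepted or not. Define $c(b,b')=\min\{\pi(b),\pi(b')\}$ if $b$ and $b'$ conflict, and $c(b,b')=0$ otherwise. Let $\Gamma$ be the sum of $c(b,b')$ over all unordered pairs of distinct bids in $B$.

\begin{lemma}\label{lem:safe}
Let $K$ be the set of bids in $B$ that outrank every bid of $B$ in conflict with them. For every arrival order of the jobs outside $S$, the final solution contains $K$. Moreover, $\pi(B\setminus K)\le\Gamma$.
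\end{lemma}
\begin{proof}
A bid in $K$ is accepted on arrival, and no later bid can displace it. Every other bid is the lower-ranked member of some conflicting pair, and its price is the contribution of that pair to $\Gamma$. A pair has only one lower-ranked member.
\end{proof}

\begin{lemma}\label{lem:gain}
$\E[\pi(B)]=\lambda F$.
\end{lemma}
\begin{proof}
Let $h_j(T)=\E[\pi(b_j(C))]$, where $C$ is a uniformly random subset of $T$. By \eqref{eq:swap} and \eqref{eq:prices},
\[
\E[\pi(B)]=\E\Big[\sum_{j\notin S}h_j(S\cup\{j\})\Big]=\lambda\,\E\Big[\sum_{j\in S}h_j(S)\Big]=\lambda F.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conflict}
$\E[\Gamma]\le d\lambda^2F$.
\end{lemma}
\begin{proof}
We first pass from edge counts to prices. Let $U$ and $U'$ be feasible sets of bids that belong to disjoint sets of jobs. Let $U_\theta$ and $U'_\theta$ consist of their bids of price greater than $\theta$, and let $e(U_\theta,U'_\theta)$ be the number of conflicts between these two sets. Then
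\begin{equation}\label{eq:levels}
\sum_{b\in U}\sum_{b'\in U'}c(b,b')=\int_0^\infty e(U_\theta,U'_\theta)\,\mathrm{d}\theta
\le\frac d2\int_0^\infty\big(|U_\theta|+|U'_\theta|\big)\,\mathrm{d}\theta=\frac d2\big(\pi(U)+\pi(U')\big).
\end{equation}

For distinct jobs $i,j$ and a set $T$ of jobs, define
\[
h_{ij}(T)=\E\Big[c\big(b_i(C),b_j(C')\big)\,\ind{j\notin C,\ i\notin C'}\Big],
\]
where $C$ and $C'$ are independent uniformly random subsets of $T$. Fix $S$ with $i,j\notin S$, and take $T=S\cup\{i,j\}$. The event $\{j\notin C,\ i\notin C'\}$ has probability $1/4$. Conditioned on it, $(C,C')$ has the distribution of $(C_i,C_j)$. Hence
\[
\E\big[c(b_i(C_i),b_j(C_j))\mid S\big]=4\,h_{ij}(S\cup\{i,j\}).
\]
We sum over ordered pairs, divide by two, and apply \eqref{eq:swap} with $Z=\{i,j\}$:
\[
\E[\Gamma]=2\lambda^2\,\E\Big[\sum_{\substack{i,j\in S\\ i\ne j}}h_{ij}(S)\Big]
=2\lambda^2\,\E\Big[\sum_{i\in C\setminus C'}\ \sum_{j\in C'\setminus C}c\big(b_i(C),b_j(C')\big)\Big].
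\]
In the last expression, $C$ and $C'$ are independent uniformly random subsets of $S$, given $S$.

Let $U$ consist of the bids of $M(C)$ whose jobs are not in $C'$, and $U'$ of the bids of $M(C')$ whose jobs are not in $C$. Given $S$ and $C$, each job of $C$ is missing from $C'$ with probability $1/2$. Thus $\E[\pi(U)]=F/2$, and likewise $\E[\pi(U')]=F/2$. Now \eqref{eq:levels} gives $\E[\Gamma]\le2\lambda^2\cdot\frac d2\cdot F$.
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $G$ has bipartite density at most $d$, that $n$ and $d$ are known, and that the objective is additive. Algorithm \ref{alg:general} with $D=d$ is $\alpha(8d+4)$-competitive. More generally, for $0<\varepsilon\le1$ and $D=d/\varepsilon$, it is $\alpha(8d/\varepsilon+4)$-competitive, and the expected total weight that it revokes is at most $\varepsilon\E[ALG]$. These bounds hold even if the jobs outside $S$ are ordered by an adversary who knows all the random choices.
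\end{theorem}
\begin{proof}
We have $d\lambda=\varepsilon/2\le1/2$. By Lemmas \ref{lem:safe}, \ref{lem:gain} and \ref{lem:conflict},
\[
\E[ALG]\ge\E[\pi(K)]\ge\lambda F-d\lambda^2F\ge\lambda F/2,
\]
and \eqref{eq:F} gives the ratio. Every revoked bid lies in $B\setminus K$, so the expected revoked weight is at most $d\lambda^2F=\varepsilon\lambda F/2\le\varepsilon\E[ALG]$. Finally, $B$, $K$ and $\Gamma$ do not depend on the order of the jobs outside $S$.
\end{proof}

\subsection{Applications of Algorithm \ref{alg:general}}
The ratios below are for arbitrary weights and known $n$. They use an exact offline solver unless we say otherwise.

\medskip\noindent
\textit{Chordal graphs.} A bipartite chordal graph is a forest, so we may take $d=2$. The ratio is $20$.

\medskip\noindent
\textit{Job throughput scheduling.} An option of a job is a machine together with a time interval, and its weight is arbitrary. This covers release times, deadlines, and any number of unrelated machines. Jobs are presented in random order, independently of their position on the time line, and an accepted job is placed at once. The conflict graph is a disjoint union of interval graphs, so $d=2$ and the ratio is $20$. Continuous time windows cause no difficulty, since only the options in the finitely many sets $\A(C)$ are ever used. When the options are listed explicitly, the $2$-approximation of Bar-Noy et al.\ \cite{BBFNS} gives ratio $40$ in polynomial time.

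\medskip\noindent
\textit{Disks and pseudo-disks.} In a family of pseudo-disks, the intersection graph of two subfamilies, each consisting of pairwise disjoint objects, is planar (see Chan and Har-Peled \cite{CH}). A planar bipartite graph has average degree below $4$, so the ratio is $36$. In particular, this holds for disks of arbitrary radii.

\medskip\noindent
\textit{Inductive independence.} A graph has inductive independence at most $\rho$ if its vertices can be ordered so that no vertex has more than $\rho$ pairwise nonadjacent later neighbours. Given two disjoint independent sets, charge each edge between them to its earlier end. No vertex is charged more than $\rho$ times, so we may take $d=2\rho$. The algorithm does not need to know the ordering. Together with Theorem \ref{thm:lower}, this gives the following.

\begin{corollary}
For every integer $\rho\ge1$, the optimal randomized competitive ratio for maximum-weight independent set on graphs of inductive independence at most $\rho$, with random order, revoking and known $n$, lies between $\rho$ and $16\rho+4$.
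\end{corollary}

\noindent
\textit{Prophet inequalities from one sample.} Let $G$ be a known graph of bipartite density at most $d$, whose vertex weights are drawn independently from unknown distributions. We are given one independent sample of each weight, and the vertices arrive in adversarial order. Following Azar, Kleinberg and Weinberg \cite{AKW}, we put each vertex in $S$ independently with probability $p$, use the sampled weights on $S$, and reject the vertices of $S$ when they arrive. The sampled weights on $S$ and the true weights elsewhere form a vector that is independent of $S$ and distributed like the true weights. By Theorem \ref{thm:general}, with revoking we obtain at least $\E[OPT]/(8d+4)$ in expectation. Without revoking, no constant is possible even for interval graphs with known distributions \cite{GHKSV}.

\subsection{Going Beyond Additive Weights}
For a submodular objective, bids computed from different subsamples can overlap in value, so $f(K)$ may be less than $\pi(K)$. To account for this we use the convolution of $f$ and $\pi$ (see Lov\'asz \cite{Lov}). On the finite set of all possible bids, define
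\[
g(X)=\min_{Z}\big\{f(Z)+\pi(X\setminus Z)\big\}.
\]
The minimum is over all sets $Z$ of bids. Since $f$ is monotone, it is attained by some $Z\subseteq X$. The function $g$ is monotone and $g(\emptyset)=0$. It is submodular because $f$ is submodular on sets of bids and, as one checks element by element,
\[
\pi(X\setminus Z)+\pi(X'\setminus Z')\ge\pi\big((X\cup X')\setminus(Z\cup Z')\big)+\pi\big((X\cap X')\setminus(Z\cap Z')\big).
\]
The definition and \eqref{eq:prices} give, for all $Y\subseteq X$ and all $C$,
\begin{equation}\label{eq:g}
g(X)\le f(X),\qquad g(X)\le g(Y)+\pi(X\setminus Y),\qquad g(M(C))=f(\A(C)).
\end{equation}
In particular, $g(X)\le\pi(X)$. We write $g(b\mid X)=g(X\cup\{b\})-g(X)$, which is zero if $b$ is void.

\begin{lemma}\label{lem:sub}
$\E[g(B)]\ge\lambda F-2\lambda^2F$.
\end{lemma}
\begin{proof}
For a set $T$ of jobs, draw an independent uniformly random subset $R_i$ of $T$ for every job $i\notin T$. Let $B^+(T)$ be the set of non-void bids $b_i(R_i\cup\{i\})$. In the algorithm, $C_i$ contains $i$ with probability $1/2$, and the bid of $i$ is void otherwise. Lemma \ref{lem:gain} therefore gives $\E[\pi(B^+(S))]=2\lambda F$.

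Fix $S$ and $j\notin S$, and put $T=S\cup\{j\}$. Let $B_{-j}$ be $B$ without the bid of $j$. From $B^+(T)$, keep only the bids of those jobs $i$ for which $j\notin R_i$. Each job $i\notin T$ is then kept independently with probability $1/2$, and if it is kept, $R_i$ is a uniformly random subset of $S$. So the kept bids have exactly the distribution of $B_{-j}$ given $S$. We can thus couple the two sets so that $B_{-j}\subseteq B^+(T)$, independently of $C_j$. By submodularity,
\[
\E\big[g(b_j(C_j)\mid B_{-j})\ \big|\ S\big]\ge h_j(S\cup\{j\}),
\qquad\text{where}\quad h_j(T)=\E\big[g(b_j(C)\mid B^+(T))\big]
\]
and $C$ is a uniformly random subset of $T$, independent of $B^+(T)$.

Submodularity also gives $g(B)\ge\sum_{j\notin S}g(b_j(C_j)\mid B_{-j})$. Applying \eqref{eq:swap}, with $C$ now a uniformly random subset of $S$, we obtain
\begin{align*}
\E[g(B)]&\ge\lambda\,\E\Big[\sum_{j\in S}h_j(S)\Big]
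=\lambda\,\E\Big[\sum_{b\in M(C)}g\big(b\mid B^+(S)\big)\Big]\\
&\ge\lambda\,\E\big[g(M(C))-g(B^+(S))\big]\ge\lambda(F-2\lambda F).
\end{align*}
The second inequality uses submodularity and monotonicity, and the third uses \eqref{eq:g}.
\end{proof}

\begin{theorem}\label{thm:submodular}
Suppose that $G$ has bipartite density at most $d$, that $n$ and $d$ are known, and that $f$ is monotone submodular with $f(\emptyset)=0$. Algorithm \ref{alg:general} with $D=d+2$ is $\alpha(8d+20)$-competitive, even if the jobs outside $S$ arrive in adversarial order.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:safe} and \eqref{eq:g}, we have $ALG\ge f(K)\ge g(K)\ge g(B)-\Gamma$. Lemmas \ref{lem:conflict} and \ref{lem:sub} give $\E[ALG]\ge\lambda F-(d+2)\lambda^2F=\lambda F/2$. The ratio follows from \eqref{eq:F}.
\end{proof}

\section{Conclusions}
Random order and revoking together give a constant competitive ratio for interval selection with arbitrary weights, although neither does so alone. The same is true for all conflict graphs of bounded bipartite density, and the optimal ratio grows linearly with the density.

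Several questions remain. We have no reason to think that $2e$ and $9$ are the best constants for intervals, and we do not know whether knowledge of $n$ changes the optimal ratio. For inductive independence $\rho$, our $O(\rho)$ bound uses an exact offline solver, and a $\rho$-approximation gives only $O(\rho^2)$. Can $O(\rho)$ be achieved in polynomial time when the ordering is given? Finally, axis-parallel rectangles have unbounded bipartite density, because horizontal and vertical strips can form a grid. Do weighted rectangles admit a constant ratio with random order and revoking?

\appendix
\section{Dealing with unknown $n$ in Section \ref{sec:general}}\label{app:unknown}
\begin{lemma}
In the model of Section \ref{sec:general}, with all jobs arriving in random order, a $c$-competitive algorithm that knows $n$ yields an $8c$-competitive algorithm that does not. The reduction uses one additional random bit.
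\end{lemma}
\begin{proof}
For $k\ge0$, let block $k$ consist of the steps $t$ with $2^{k-1}<t\le2^k$. Choose a parity uniformly at random. At the start of each block whose index has that parity, revoke everything and run the given algorithm on that block alone. Reject all jobs in the other blocks.

Let $2^k\le n<2^{k+1}$. Block $k$ is complete, and block $k+2$ never starts. So with probability $1/2$, the final solution is the one computed on block $k$. That block is a uniformly random set of more than $n/4$ jobs, in uniformly random order. Its expected optimal value is at least $OPT/4$, and hence $\E[ALG]\ge OPT/(8c)$.
\end{proof}

This reduction discards whole solutions, so it does not preserve the bound on revoked weight in Theorem \ref{thm:general}.

\section{A lower bound for general conflict graphs}\label{app:lower}
We use the partition construction of Babaioff, Immorlica and Kleinberg \cite{BIK}, with an argument that also covers revoking.

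\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer. On graphs whose bipartite density and inductive independence are both at most $d$, no randomized algorithm for maximum-weight independent set with random order and revoking is $c$-competitive for any $c<d$. This holds even if the graph is known in advance.
\end{theorem}
\begin{proof}
Let $0<\delta<1$. Take the complete multipartite graph with $N=\lceil\delta^{-d-1}\rceil$ parts of size $d$, so that $n=dN$. Every independent set lies within one part. Thus the inductive independence is at most $d$, and every induced bipartite subgraph has maximum degree at most $d$.

Give each vertex weight $1$ with probability $\delta$ and weight $0$ otherwise, independently. The probability that no part consists entirely of vertices of weight $1$ is $(1-\delta^d)^N\le e^{-1/\delta}$. Hence $\E[OPT]\ge d(1-e^{-1/\delta})$.

Call step $t$ a \textit{hit} if the arriving vertex has weight $1$ and lies in the same part as a vertex held just before that step. The earliest vertex of the final solution is held when each of the others arrives. So $ALG$ is at most $1$ plus the number of hits. Before step $t$, the held vertices lie in a single part. Given the history, the next vertex is uniform among the $n-t+1$ unseen ones, and it has weight $1$ with probability $\delta$. Therefore
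\[
\E[ALG]\le1+\sum_{t=1}^n\frac{\delta d}{n-t+1}\le1+\delta d\,(1+\ln n).
\]
For fixed $d$ we have $\ln n=O(\log(1/\delta))$ as $\delta\to0$. The bound on $\E[ALG]$ thus tends to $1$, while $\E[OPT]$ tends to $d$. A $c$-competitive algorithm satisfies $\E[OPT]\le c\,\E[ALG]$ for every $\delta$, so $c\ge d$.
\end{proof}

\end{document}
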